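# Nonlinear matrix recovery using an arbitrary feature map: monomials are nearly optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a matrix whose columns lie on $p$ subspaces of dimension $k$ in $\mathbb R^n$, by minimizing its rank after a feature map. Monomial features need a number of columns that is exponential in their degree, and the degree has to grow with $p$. We prove that no measurable feature map avoids this cost. For fixed $d$, a feature map that handles up to $C(n/k)^d\log n$ random subspaces needs $\Omega(k^{d+1})$ columns per subspace, even if only one entry per column is missing. When $k$ is proportional to $n$, the optimal number of columns is $n^{\Theta(\log p)}$ for a wide range of $p$, although polynomially many columns determine the matrix. Monomials attain both bounds. We also bound the gap in rank, or approximate rank, that any kernel can create between a union of subspaces and unstructured data.

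**Keywords:** nonlinear matrix recovery, union of subspaces, kernel methods, lower bounds.

## 1 Introduction

A matrix $M\in\mathbb R^{n\times s}$ whose columns lie on many subspaces usually has full rank. It may still be recovered from partial measurements if some nonlinear transformation of its columns has low rank. Goyens, Cartis and Eftekhari [9] develop this approach for a general transformation. Their modelling assumption A1 asks that it give low rank on $M$ and high rank on unstructured data.

For unions of subspaces they use monomials, and they identify an obstacle: the number of columns must grow exponentially with the degree. Since their algorithms accept any smooth feature map, one could hope to remove the obstacle by designing a better one. We show that this is not possible.

**Problem description.** A *feature map* is a Borel map $\varphi:\mathbb R^n\to\mathcal F$ into a separable real Hilbert space. This covers all continuous positive semidefinite kernels, neural networks and discontinuous maps such as hash functions. Applying $\varphi$ to the columns of $X$ gives the feature matrix $\Phi(X)$. We observe $\mathcal A(M)$, where $\mathcal A:\mathbb R^{n\times s}\to\mathbb R^m$ is linear and is either fixed or independent of $M$.

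**Problem formulation.** We say that $M$ is *identified* if it is the only solution of

$$\min_X\ \operatorname{rank}\Phi(X)\quad\text{subject to}\quad \mathcal A(X)=\mathcal A(M).\tag{1.1}$$

The algorithms of [9] take $r=\operatorname{rank}\Phi(M)$ as known and solve

$$\min_{X,\ \dim\mathcal U=r}\ \|\Phi(X)-\mathrm P_{\mathcal U}\Phi(X)\|_F^2\quad\text{subject to}\quad \mathcal A(X)=\mathcal A(M).\tag{1.2}$$

If $M$ is not identified, then (1.2) has a point of zero cost with $X\ne M$. Our lower bounds therefore do not depend on the solver.

**Related work.** Ongie et al. [16] introduce (1.1) with monomials of degree $d$ and bound the rank by $p\binom{k+d}{d}$. They predict that about $kp^{1/d}$ entries per column suffice, given on the order of $k^d$ columns per subspace. Rigorous sampling conditions appear in [15], and a parameter count in [6]. Gaussian kernels are used in [5]. Monomials give a similar trade-off in robust subspace recovery [2]. Each of these works studies particular features. Without any lifting, $O(kn)$ columns per subspace determine a generic union [17].

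The closest results come from complex geometry. Green's hyperplane restriction theorem [10] bounds the dimension spanned by a polynomial map in terms of the dimension it spans on a generic hyperplane, and monomials are extremal. This is extended to holomorphic maps in [8, 11]. These results concern exact spans and rely on analyticity.

No such bound holds for smooth maps. Take $N$ bump functions supported on small balls around points in general position. Together they span $N$ dimensions, but at most $k$ on each proper subspace of dimension $k$. We instead compare ranks on finite random samples, which requires no regularity and extends to approximate rank.

Our proof uses three known ideas. The first is to put vectors in isotropic position before bounding a rank, as Forster does [7]. We use a regularized form of the Kent–Tyler scatter equation [13]; isotropic position enters subspace recovery in [12]. The second is to exploit that a function on the sphere is both nonnegative and positive definite, as in Delsarte's method [3]. The third is to study random subspaces through hypercontractivity, as Klartag and Regev do [14].

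**Contribution and outline of the paper.** Section 2 defines the data model and records what monomials achieve. Section 3 proves an inequality for two points on a random subspace.

In Section 4, we bound the ratio between the feature ranks of unstructured and structured data. When $s$ is polynomial in $n$, monomials maximize this ratio up to a constant factor. This determines how well assumption A1 of [9] can be satisfied.

Section 5 gives the lower bounds for recovery. For any measurement operator, the rank bound $p\binom{k+d}{d}$ of [16], which is Proposition 2.1 in [9], cannot be substantially improved by a feature map that identifies $M$. For matrix completion we bound the number of columns itself. To our knowledge, these are the first lower bounds for (1.1) that hold for all feature maps.

**Notations.** We write $\mathrm P_V$ for the orthogonal projection on $V$, and $\sigma_i$ for singular values. Logarithms are natural. The map $\varphi_d$ lists the monomials of degree at most $d$. Throughout, $2\le k<n$, the integer $d\ge1$ is a free parameter, and

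$$B=B_d=2\Big(1+324\,\frac{n-k}{k}\Big)^d,\qquad T=T_d=\Big(\frac{k}{1296\,d}\Big)^{d+1}.\tag{1.3}$$

Note that $B\le 2(324\,n/k)^d$. Up to factors $C^d$, $B$ is the number of subspaces that degree $d$ can handle, and $T$ is the number of columns per subspace that degree $d+1$ requires.

## 2 The data model and the monomial features

We use a Gaussian version of the test problem in [9, Section 9.2].

**Case study 2.1 (Random union of subspaces).** A *block* is formed by drawing a uniformly random $k$-dimensional subspace of $\mathbb R^n$, and then $t$ independent standard Gaussian vectors in it. Given a sequence of independent blocks, $M_p$ is the concatenation of the first $p$. It has $s=pt$ columns, and we set $\mathcal U_p=\operatorname{range}\Phi(M_p)$, with $\mathcal U_0=\{0\}$.

Let $\mu$ be the law of one column. Its direction is uniform and its norm is an independent $\chi_k$ variable, so $\mu$ has a density. The unstructured counterpart of $M_p$ is a matrix $Z$ with $s$ independent columns of law $\mu$. The event that $M_p$ is identified is coanalytic, hence measurable.

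The following benchmark shows that our lower bounds can be attained. Part (i) combines the parameter count of [6] with a dimension argument as in [4].

**Proposition 2.1 (Recovery with monomials).** *Let $k<\ell<n$.*

*(i) Let $\kappa$ be an integer with $k\le\kappa<\ell$, and suppose that*

$$p\binom{k+d}{d}<\binom{\kappa+1+d}{d},\qquad t>\frac{n-\kappa}{\ell-\kappa}\binom{k+d}{d}.$$

*Then $\varphi_d$ almost surely identifies $M_p$ from $\ell$ independent Gaussian measurements of each column, and also from $\ell s$ dense Gaussian measurements.*

*(ii) Let $a\geq 1$ be an integer with $ak<\ell$ and $p\le\binom{a+d-1}{d}$, and let $t=\lceil\frac{n-ak}{\ell-ak}\rceil\binom{k+d-1}{d}$. There is a pattern of at most $\ell$ entries per column from which the monomials of degree exactly $d$ almost surely identify $M_p$.*

*Proof.* See Appendix A. ∎

## 3 Two points on a random subspace

We first recall some facts about the sphere. Let $\nu_j$ be the law of the inner product of two independent uniform unit vectors of $\mathbb R^j$. In this section, $\|\cdot\|_u$ is the norm of $L^u(\nu_n)$.

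Let $G_j$ be the Gegenbauer polynomials, which are orthogonal for $\nu_n$, normalized by $G_j(1)=1$. They satisfy $|G_j|\le1$ on $[-1,1]$ and $\|G_j\|_2^2=1/D_j$. Here $D_j$ is the dimension of the spherical harmonics of degree $j$, and

$$\binom{n+j-2}{j}\le D_j\le\binom{n+j-1}{j}.\tag{3.1}$$

By hypercontractivity of the Poisson semigroup on the sphere [1], every polynomial $g$ of degree at most $j$ satisfies

$$\|g\|_u\le(u-1)^{j/2}\|g\|_2\qquad(u\ge2).\tag{3.2}$$

We also need the averages of $G_{2i}$ under $\nu_k$. We have $G_{2i}(z)={}_2F_1(-i,i+\frac n2-1;\frac{n-1}2;1-z^2)$, and under $\nu_k$ the variable $1-z^2$ has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$. Termwise integration and the Pfaff–Saalschütz identity give

$$\lambda_i:=\int G_{2i}\,d\nu_k={}_3F_2\Big(-i,i+\tfrac n2-1,\tfrac{k-1}2;\tfrac{n-1}2,\tfrac k2;1\Big)=\prod_{j=0}^{i-1}\frac{(2j+1)(n-k+2j)}{(k+2j)(n-1+2j)}.\tag{3.3}$$

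In particular, $\lambda_i$ is positive and nonincreasing.

**Lemma 3.1.** *If $d\le k/1296$, every even polynomial $g$ of degree at most $2d$ satisfies $\int g\,d\nu_k\le B\|g\|_1$.*

*Proof.* By Hölder's inequality and (3.2),

$$\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}\le\|g\|_1^{1/3}(3^d\|g\|_2)^{2/3},$$

so $\|g\|_2\le9^d\|g\|_1$. Fix $1\le i\le d$ and put $\eta=i/d$. Then

$$\int|g|^{1+\eta}d\nu_n\le\|g\|_1^{1-\eta}\|g\|_2^{2\eta}\le81^i\|g\|_1^{1+\eta}.$$

By (3.2), the normalized polynomial $Y_i=\sqrt{D_{2i}}\,G_{2i}$ satisfies $\|Y_i\|_{1+1/\eta}\le(d/i)^i$. Hence

$$\Big|\int gY_i\,d\nu_n\Big|\le(81d/i)^i\|g\|_1.$$

From (3.1), (3.3) and $n\ge3$ we obtain

$$\Big(\int Y_i\,d\nu_k\Big)^2=D_{2i}\lambda_i^2\le\prod_{j=0}^{i-1}\frac{(n+2j)(n+2j+1)}{(n+2j-1)^2}\Big(\frac{n-k+2j}{k+2j}\Big)^2\le\Big(\frac{2(n-k+2i)}{k}\Big)^{2i}.$$

Expand $g$ in the orthonormal family $1,Y_1,\dots,Y_d$ and use $(x+y)^i\le(2x)^i+(2y)^i$. This gives

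$$\int g\,d\nu_k\le\|g\|_1\bigg[1+\sum_{i=1}^d\Big(\frac di\Big)^i\Big(\frac{324(n-k)}{k}\Big)^i+\sum_{i=1}^d\Big(\frac{648d}{k}\Big)^i\bigg].$$

Since $(d/i)^i\le\binom di$, the first two terms in the bracket sum to at most $B/2$. The last sum is at most $1\le B/2$. ∎

**Lemma 3.2 (Two-point inequality).** *Let $\psi:\mathbb R^n\to\mathbb R^N$ be Borel with $\|\psi\|\le1$, and let $x,y$ be two distinct columns of one block. Then*

$$\mathbb E\langle\psi(x),\psi(y)\rangle^2\le B\,\big\|\mathbb E_\mu\psi\psi^\top\big\|_F^2+\frac1T\,\mathbb E_\mu\|\psi\|^2.\tag{3.4}$$

*Proof.* If $d>k/1296$, then $T<1$ and the claim is immediate. Assume $d\le k/1296$.

For a unit vector $v$, let $F(v)=\mathbb E\,\psi(Rv)\psi(Rv)^\top$, where $R\sim\chi_k$. For unit vectors $v,v'$ with inner product $z$ and a uniformly random orthogonal matrix $O$, define

$$w(z)=\mathbb E\langle F(Ov),F(Ov')\rangle.$$

The left-hand side of (3.4) equals $\int w\,d\nu_k$. Since $F$ takes positive semidefinite values, $w\ge0$. Expanding the entries of $F$ in spherical harmonics and applying the Funk–Hecke formula gives $w=\sum_ja_jG_j$, where $a_j\ge0$ is the squared $L^2$ norm of the component of $F$ of degree $j$. Thus

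$$a_0=\big\|\mathbb E_\mu\psi\psi^\top\big\|_F^2,\qquad A:=\sum_ja_j=\mathbb E\|F(Ov)\|_F^2\le\mathbb E_\mu\|\psi\|^2.$$

Write the even part of $w$ as $g+h$, with $g=\sum_{i\le d}a_{2i}G_{2i}$. By (3.3),

$$\int h\,d\nu_k\le A\lambda_{d+1}\le A(4d/k)^{d+1}.$$

For $j\ge2d+2$, (3.1) gives $D_j\ge\binom{n+2d}{2d+2}\ge(n/(4d))^{2d+2}$. Therefore $\|h\|_1\le A(4d/n)^{d+1}$.

The function $g+h$ is nonnegative, so $\|g+h\|_1=a_0$ and $\|g\|_1\le a_0+\|h\|_1$. Since $\nu_k$ is symmetric, Lemma 3.1 yields

$$\int w\,d\nu_k\le Ba_0+A\big[B(4d/n)^{d+1}+(4d/k)^{d+1}\big].$$

The bracket is at most $(2\cdot324^d+1)(4d/k)^{d+1}\le1/T$. ∎

## 4 The rank of the feature matrix

Lemma 3.2 gives information on ranks once the features are well conditioned. We arrange this by rescaling them in a way that preserves all linear dependencies.

**Remark 4.1 (Reduction to finite dimension).** Let $\varphi^{(N)}$ be the projection of $\varphi$ on the first $N$ vectors of an orthonormal basis, replaced by zero where $\|\varphi\|>N$. On any finite set of points, its kernel matrix converges to that of $\varphi$, and the ranks of all subsets agree for large $N$. By dominated convergence, it suffices to prove Theorem 4.3 and Proposition 5.1 below for bounded maps into $\mathbb R^N$.

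For such a map and $\tau>0$, define

$$\rho_\tau(\varphi)=\min_V\ \big[\dim V+\tau\,\mu(\varphi\notin V)\big],\tag{4.1}$$

where $V$ ranges over the subspaces of $\mathbb R^N$. This is a rank that may discard points at a price. The minimum is attained because, by Fatou's lemma, $V\mapsto\mu(\varphi\notin V)$ is lower semicontinuous on each Grassmann manifold.

**Lemma 4.1 (Rescaling of the features).** *Let $\varphi:\mathbb R^n\to\mathbb R^N$ be bounded and let $\tau,\gamma>0$. There is a positive definite matrix $Q$ such that*

$$\psi=\frac{Q^{1/2}\varphi}{\sqrt{1+\varphi^\top Q\varphi}}\qquad\text{satisfies}\qquad\tau\,\mathbb E_\mu\psi\psi^\top+\gamma Q=I.\tag{4.2}$$

*Moreover, $\rho:=\tau\,\mathbb E_\mu\|\psi\|^2$ satisfies $\limsup_{\gamma\to0}\rho\ge\rho_\tau(\varphi)$.*

*Proof.* The function

$$Q\mapsto\tau\,\mathbb E_\mu\log(1+\varphi^\top Q\varphi)+\gamma\operatorname{tr}Q-\log\det Q$$

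is coercive on the positive definite cone. Its stationarity condition at a minimizer, multiplied on both sides by $Q^{1/2}$, is (4.2).

By (4.2), $0\preceq\gamma Q\preceq I$. Along some sequence $\gamma\to0$, the matrix $\gamma Q$ therefore converges to a limit $W$. Let $V=\operatorname{null}(W)$. Wherever $\varphi\notin V$,

$$\psi=\frac{(\gamma Q)^{1/2}\varphi}{\sqrt{\gamma+\varphi^\top\gamma Q\varphi}}\longrightarrow\frac{W^{1/2}\varphi}{\|W^{1/2}\varphi\|},$$

which is a unit vector of $V^\perp$. Fatou's lemma gives $\liminf\tau\,\mathbb E_\mu\|\mathrm P_{V^\perp}\psi\|^2\ge\tau\mu(\varphi\notin V)$. Also, $\tau\,\mathbb E_\mu\|\mathrm P_V\psi\|^2\to\operatorname{tr}(\mathrm P_V(I-W))=\dim V$. Adding the two proves the claim. ∎

**Proposition 4.2 (Restriction inequality).** *For every bounded $\varphi:\mathbb R^n\to\mathbb R^N$, all $p,t\ge1$ and all $\tau>0$,*

$$\rho_\tau(\varphi)\le\Lambda\ \mathbb E\operatorname{rank}\Phi(M_p),\qquad\Lambda=\frac1p\Big(p-1+B+\frac\tau T+\frac\tau t\Big).\tag{4.3}$$

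*Proof.* Take $\psi$ and $\rho$ from Lemma 4.1, and let $K$ be the kernel matrix of $\psi$ on the columns of $M_p$. It has the same rank as $\Phi(M_p)$. Since $\mathbb E_\mu\psi\psi^\top\preceq I/\tau$, we have $\|\mathbb E_\mu\psi\psi^\top\|_F^2\le\rho/\tau^2$.

The mean square of an entry of $K$ is thus at most $\rho/\tau$ on the diagonal, and at most $\rho/\tau^2$ for columns of different blocks. For distinct columns of one block it is at most $B\rho/\tau^2+\rho/(\tau T)$, by Lemma 3.2. Summing gives

$$\mathbb E\operatorname{tr}K=\frac{s\rho}{\tau},\qquad\mathbb E\|K\|_F^2\le\frac{s^2\rho}{\tau^2}\,\Lambda.\tag{4.4}$$

We have $\operatorname{tr}K\le\sqrt{\operatorname{rank}K}\,\|K\|_F$, so $(\mathbb E\operatorname{tr}K)^2\le\mathbb E\operatorname{rank}K\cdot\mathbb E\|K\|_F^2$. Hence $\rho\le\Lambda\,\mathbb E\operatorname{rank}K$. Let $\gamma\to0$. ∎

Some kernels, such as the Gaussian, give matrices that are only approximately of low rank. To cover them, we define

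$$\operatorname{rank}_\gamma Y=\sum_i\frac{\sigma_i(Y)^2}{\sigma_i(Y)^2+\gamma}.$$

**Theorem 4.3 (Rank gap of an arbitrary feature map).** *For every feature map, all $p,t,d\ge1$ and all $\gamma>0$,*

$$\mathbb E\operatorname{rank}\Phi(Z)\le\Big(2+\frac{B_d}{p}+\frac t{T_d}\Big)\,\mathbb E\operatorname{rank}\Phi(M_p),\tag{4.5}$$

$$\mathbb E\operatorname{rank}_\gamma\Phi(Z)\le3\Big(3+\frac{B_d}{p}+\frac t{T_d}\Big)\,\mathbb E\operatorname{rank}_\gamma\Phi(M_p).\tag{4.6}$$

*Proof.* Take $\tau=s$, so that $\Lambda\le2+B/p+t/T$. For any $V$, the rank of $\Phi(Z)$ is at most $\dim V$ plus the number of its columns outside $V$. Thus $\mathbb E\operatorname{rank}\Phi(Z)\le\rho_s(\varphi)$, and (4.5) follows from (4.3).

For (4.6), take $Q,\psi,\rho,K$ as above for the given $\gamma$. Since $Q\preceq I/\gamma$ and the denominator in (4.2) is at least one, the ordered eigenvalues $e_i$ of $K$ satisfy $e_i\le\sigma_i(\Phi(M_p))^2/\gamma$. The Cauchy–Schwarz inequality and (4.4) give

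$$\rho^2\le\mathbb E\sum_i\frac{e_i}{1+e_i}\cdot\mathbb E\sum_ie_i(1+e_i)\le\mathbb E\operatorname{rank}_\gamma\Phi(M_p)\cdot(1+\Lambda)\rho.$$

It remains to show that $\mathbb E\operatorname{rank}_\gamma\Phi(Z)\le3\rho$. We use the ridge regression identity

$$\operatorname{rank}_\gamma Y=\min_S\ \|S\|_F^2+\gamma^{-1}\|(I-S)Y\|_F^2.$$

Apply it to the columns of $\Phi(Z)$ with $\varphi^\top Q\varphi\le1$, taking $S=I-(\gamma Q)^{1/2}$. This choice satisfies $\|S\|_F^2\le\operatorname{tr}(I-\gamma Q)=\rho$. By interlacing, each remaining column adds at most one to $\operatorname{rank}_\gamma$. Therefore

$$\operatorname{rank}_\gamma\Phi(Z)\le\rho+\sum_j\min\{1,\varphi(z_j)^\top Q\varphi(z_j)\}\le\rho+2\sum_j\|\psi(z_j)\|^2.$$

The right-hand side has mean $3\rho$. ∎

Inequality (4.6) extends to the usual surrogates of the rank. Integrating it against $\gamma^{a/2-1}d\gamma$ gives the same inequality for the Schatten sums $\sum_i\sigma_i^a$, $0<a<2$, which include those of [5, 16]. Likewise, the cost in (1.2) plus $\gamma r$, minimized over $\mathcal U$ and $r$, equals $\sum_i\min(\sigma_i^2,\gamma)$. This is within a factor two of $\gamma\operatorname{rank}_\gamma$.

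For $\varphi$ not almost everywhere zero, write $\Gamma(\varphi)=\mathbb E\operatorname{rank}\Phi(Z)/\mathbb E\operatorname{rank}\Phi(M_p)$.

**Corollary 4.4 (Near optimality of the monomials).** *There is an absolute constant $C$ such that, if $1\le d<k$ and $\binom{n+d}{d}\le s<\binom{n+d+1}{d+1}$, then every feature map satisfies*

$$\Gamma(\varphi)\le C^d\max\{\Gamma(\varphi_d),\Gamma(\varphi_{d+1})\}.$$

*Proof.* Almost surely, $\Phi_j(Z)$ has the largest possible rank $\min\{s,\binom{n+j}{j}\}$, while $\Phi_j(M_p)$ has rank at most $p\binom{k+j}{j}$. Hence $\Gamma(\varphi_d)\ge1$ and

$$\Gamma(\varphi_d)\ge\frac1p\Big(\frac n{2k}\Big)^d,\qquad\Gamma(\varphi_{d+1})\ge t\Big(\frac d{2ek}\Big)^{d+1}.$$

Up to a factor $C^d$, these three bounds dominate the three terms in (4.5). ∎

## 5 Lower bounds for recovery

A small rank gap does not by itself prevent recovery, since (1.1) needs only a difference of one. We now show that the features of a few blocks span those of a new point exactly.

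### 5.1 The span of the features

Define two probabilities:

- $\alpha_i$ is the probability that the last column of $\Phi(M_i)$ lies outside the span of its other columns;
- $\beta_i=\mathbb E\,\mu(\varphi\notin\mathcal U_i)$ is the probability that the feature of an independent point lies outside $\mathcal U_i$.

A useful feature map has small $\alpha_i$ and large $\beta_i$. In the rest of the paper, $\varepsilon\in\{\frac12,\frac13,\dots\}$ and

$$q(t)=\big\lceil2\varepsilon^{-2}B\log(\varepsilon^{-3}Bt)\big\rceil.$$

**Proposition 5.1.** *Let $t\le\varepsilon^2T$ and $q=q(t)$. For every feature map and every $i\ge1$,*

$$\beta_{i-1+q}\le\alpha_i+4\varepsilon.$$

*Proof.* By Remark 4.1, we take $\varphi$ bounded with values in $\mathbb R^N$. Conditioning on $M_{i-1}$ and replacing $\varphi$ by $\mathrm P_{\mathcal U_{i-1}^\perp}\varphi$ reduces the claim to $i=1$. Put $\tau=Bt/\varepsilon^2$ and let $V$ attain the minimum in (4.1). Comparison with the zero subspace gives $\dim V\le\tau$.

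*Step 1: $V$ contains most features.* Consider one block with $t'=t/\varepsilon$ columns. Each column after the first $t$ increases the feature rank with probability at most $\alpha_1$. The expected rank is therefore at most $t'\min\{1,\alpha_1+\varepsilon\}$. Proposition 4.2, applied to this block, gives

$$\mu(\varphi\notin V)\le\frac{\rho_\tau(\varphi)}{\tau}\le\Big(\frac{Bt'}{\tau}+\frac{t'}T+1\Big)\min\{1,\alpha_1+\varepsilon\}\le\alpha_1+3\varepsilon.$$

*Step 2: $q$ blocks span $V$.* We return to blocks of $t$ columns. Let $V_j$ be the span of those columns of $\Phi(M_j)$ that lie in $V$, and let $c_j=\dim V-\dim V_j$. Given $M_j$, define a map into $V\cap V_j^\perp$ by

$$\tilde\varphi=\mathbf 1_{\{\varphi\in V\}}\,\mathrm P_{V_j^\perp}\varphi.$$

Its rank on block $j+1$ is $c_j-c_{j+1}$. For any subspace $W\subseteq V\cap V_j^\perp$, comparing $V$ with $V_j\oplus W$ in (4.1) shows that

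$$\tau\mu(\tilde\varphi\notin W)=\tau\mu\big(\varphi\in V\setminus(V_j\oplus W)\big)\ge c_j-\dim W.$$

Hence $\rho_\tau(\tilde\varphi)\ge c_j$. Apply Proposition 4.2 to $\tilde\varphi$ and block $j+1$. Since $B+\tau/T+\tau/t\le2B/\varepsilon^2$, we obtain

$$\mathbb E[c_{j+1}\mid M_j]\le\Big(1-\frac{\varepsilon^2}{2B}\Big)c_j.$$

It follows that $\mathbb P(V\not\subseteq\mathcal U_q)\le\mathbb Ec_q\le\tau e^{-q\varepsilon^2/(2B)}\le\varepsilon$. Together with Step 1, this gives $\beta_q\le\alpha_1+4\varepsilon$. ∎

Call a column of block $i$ *redundant* if its feature lies in $\mathcal U_{i-1}$, and let $J$ be the set of redundant columns of $M_p$. Call $\mathcal A$ *incomplete* if, for each column, its null space contains a nonzero matrix supported on that column. Entry sampling is incomplete as soon as every column has a missing entry.

**Lemma 5.2.** *Almost surely, if $M_p$ is identified then $|J|\le m/n$. If $\mathcal A$ is also incomplete, then $J=\emptyset$.*

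*Proof.* Condition on $\mathcal A$. For each set $I$ of columns that supports a nonzero matrix in $\operatorname{null}(\mathcal A)$, fix such a matrix $H^I$. These sets include all $I$ with $n|I|>m$, and all nonempty $I$ when $\mathcal A$ is incomplete.

Let $S\subseteq\mathbb R^n$ be Borel and let $h\in\mathbb R^n$. By Lebesgue's density theorem and Fubini's theorem, for almost every $x\in S$ the set $\{\lambda:x+\lambda h\in S\}$ has density one at $0$.

A column $m_j$ of block $i$ has a density and is independent of $S=\varphi^{-1}(\mathcal U_{i-1})$. Almost surely, therefore, for every $I$ and every $j\in J$, the set

$$\{\lambda:\varphi(m_j+\lambda h^I_j)\in\mathcal U_p\}$$

has density one at $0$, where $h_j^I$ is column $j$ of $H^I$. A finite intersection of such sets contains some $\lambda\ne0$. If $H^J$ is defined, then $M_p+\lambda H^J$ is a second feasible matrix whose features all lie in $\mathcal U_p$. So $M_p$ is not identified. ∎

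The competing matrices in this proof are arbitrarily close to $M_p$ and have zero cost in (1.2) at $\mathcal U=\mathcal U_p$. Knowing the true subspace of features would not exclude them.

### 5.2 The rank and the number of columns

The first theorem applies to every measurement operator, including dense Gaussian sampling.

**Theorem 5.3 (Lower bound on the rank).** *Let $t_0=\min\{t,\lfloor\varepsilon^2T\rfloor\}\ge1$ and $p\ge q(t_0)/\varepsilon$. Let $\varphi$ be any feature map, and let $\mathcal A$ have undersampling ratio $\delta=m/(ns)$. With probability at least $1-5\sqrt\varepsilon$, either $M_p$ is not identified or*

$$\operatorname{rank}\Phi(M_p)\ge(1-\delta-\sqrt\varepsilon)\,p\,t_0.$$

*If $\mathcal A$ is incomplete, the term $\delta$ can be dropped.*

*Proof.* Write $q=q(t_0)$ and suppose first that $t=t_0$. Deleting the redundant columns does not change $\mathcal U_p$, so

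$$\Delta:=1-\frac{\operatorname{rank}\Phi(M_p)+|J|}{pt_0}\ge0.$$

When the columns are added in order, a column of block $i$ increases the rank with probability at least $\alpha_i$. It is redundant with probability $1-\beta_{i-1}$. Proposition 5.1 and a telescoping sum give

$$\mathbb E\Delta\le\frac1p\sum_{i=1}^p(\beta_{i-1}-\alpha_i)\le4\varepsilon+\frac1p\sum_{i=1}^p(\beta_{i-1}-\beta_{i-1+q})\le4\varepsilon+\frac qp\le5\varepsilon.$$

For general $t$, choose $t_0$ of the $t$ positions and keep those columns in each block. Let $\bar\Delta$ be the average of $\Delta$ over all such choices. A column that is redundant in a submatrix is redundant in $M_p$, and each column is kept in a fraction $t_0/t$ of the choices. Hence

$$\bar\Delta\ge1-\frac{\operatorname{rank}\Phi(M_p)}{pt_0}-\frac{|J|}{s}.$$

By Markov's inequality, $\bar\Delta\le\sqrt\varepsilon$ with probability at least $1-5\sqrt\varepsilon$. Lemma 5.2 completes the proof. ∎

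For fixed $d$, $\delta<1$ and small $\varepsilon$, identifying $p\ge C(n/k)^d\log n$ subspaces thus requires rank $\Omega(p\min\{t,k^{d+1}\})$. Monomials of degree $d+1$ never exceed this order.

We now bound the number of columns. Fix $\varphi$ and $t$, and fix an incomplete operator for each number of blocks. Let $\pi_p$ be the probability that $M_p$ is identified.

**Theorem 5.4 (Lower bound on the number of columns).** *If $t\le\varepsilon^2T$, then for all $i,p\ge1$,*

$$\pi_p\le(1-\pi_i+4\varepsilon)^{\lfloor p/(i+q(t))\rfloor}.\tag{5.1}$$

*Consequently, if $\pi_i\ge2/3$ and $\pi_p\ge2/3$ for some $i<p$, then for every $d\ge1$,*

$$t\ge\min\Big\{\frac{T_d}{256},\ \frac1{4096B_d}\exp\Big(\frac{p-i}{512B_d}\Big)\Big\}.\tag{5.2}$$

*Proof.* Write $q=q(t)$. If the last column of $\Phi(M_i)$ lies outside the span of the others, no change to the last column of $M_i$ can increase the rank. Some such change is feasible, so $\pi_i\le1-\alpha_i$.

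Select $\lfloor p/(i+q)\rfloor$ disjoint runs of $i+q$ consecutive blocks in $M_p$. In each run, consider the event that the first column of the last block has its feature outside the span of the features of the earlier blocks of that run. These events are independent. By Proposition 5.1, each has probability

$$\beta_{i-1+q}\le1-\pi_i+4\varepsilon.$$

By Lemma 5.2, identification almost surely requires all of them. This proves (5.1).

Now take $\varepsilon=1/16$ and suppose $t\le T/256$. If $p\ge i+q$, then (5.1) gives $\pi_p\le7/12<2/3$. Hence $p-i\le q-1\le512B\log(4096Bt)$, which proves (5.2). ∎

Fix $0<\delta<1$, and consider operators that take at most $\delta n$ linear measurements of each column separately. Let $t^*$ be the least $t$ for which some feature map and some such operators achieve $\pi_i\ge2/3$ for all $i\le p$.

**Corollary 5.5 (Optimal number of columns).**

*(i) Fix $d\ge1$. There are $c,C>0$, depending on $d$ and $\delta$, such that*

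$$t^*=\Theta(k^{d+1})\qquad\text{whenever}\qquad C(n/k)^d\log n\le p\le c\,(n/k)^{d+1}.$$

*(ii) Fix $0<\theta<\delta$ and let $k=\lfloor\theta n\rfloor$. For large $n$,*

$$t^*=n^{\Theta(\log p)}\qquad\text{whenever}\qquad(\log n)^3\le p\le e^{\sqrt n}.$$

*Monomials attain both upper bounds, with entry sampling in case (i). Both lower bounds hold for all incomplete operators.*

*Proof.* (i) For large $C$, the second term in (5.2) with $i=1$ exceeds $n^{d+1}$. Hence $t^*\ge T_d/256$. For the upper bound, use Proposition 2.1(ii) with degree $d+1$, $\ell=\lfloor\delta n\rfloor$ and $a=\lfloor\ell/(2k)\rfloor$. The range of $p$ is empty unless $n/k\ge C/c$, so we may assume $a\ge1$. Then $t=O(k^{d+1})$, and $p\le\binom{a+d}{d+1}$ for small $c$.

(ii) We have $B_d\le2b^d$ for a constant $b>1$. Take $d=\lfloor\log p/(2\log b)\rfloor$. Then $d=O(\sqrt n)$, so $T_d\ge n^{\Omega(\log p)}$. Also $B_d\le2\sqrt p$, so the second term in (5.2) is at least $e^{\Omega(\sqrt p)}$. Since $\sqrt p\ge\log p\log n$ for large $n$, the lower bound follows.

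For the upper bound, use Proposition 2.1(i) with $\ell=\lfloor\delta n\rfloor$ and $\kappa=\lfloor(k+\ell)/2\rfloor$. The ratio $\binom{\kappa+1+d}{d}/\binom{k+d}{d}$ is at least $\big(\frac{\kappa+1+d}{k+d}\big)^d$. It therefore exceeds $p$ for some $d=O(\log p)$, and $t=O((k+1)^d)$ suffices. ∎

**Remark 5.1 (Bounded codimension).** If $n-k$ is bounded, take $d=\lfloor k/(1296e)\rfloor$ in (5.2). Then $B_d=O(1)$ and $T_d\ge e^{d+1}$. A feature map that handles up to $p$ subspaces needs a number of columns exponential in $\min\{p,n\}$.

**Remark 5.2 (Few entries per column).** Suppose that $\ell$ entries of each column are observed, where $k<\ell<n$. Draw the subspaces inside a fixed subspace $E$ of dimension $\ell+1$. The operator restricted to matrices with columns in $E$ is incomplete. For this distribution, Theorems 5.3 and 5.4 hold with $n$ replaced by $\ell+1$.

## 6 Conclusion

The growth in the number of columns observed in [9] comes from the formulation (1.1) and cannot be removed by another choice of features. Each additional factor of about $n/k$ in the number of subspaces costs a factor of about $k$ in the number of columns per subspace. For subspaces of proportional dimension, this separates every fixed lifting superpolynomially from the information-theoretic requirement.

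The results have some limits. The constants in (1.3) are large, so the bounds are informative only in high dimension. We do not know whether the logarithm in Corollary 5.5(i) is needed. Theorem 5.4 asks one feature map to work for two different numbers of subspaces. A map tuned to a single $p$ is covered only by Theorem 5.3, which shows that with few columns it cannot both identify $M_p$ and give it low rank. Finally, the bounds do not apply to features that are adapted to the observed data.

## A Proofs for Section 2 (The data model and the monomial features)

*Proof of Proposition 2.1(i).* Put $R=\binom{k+d}{d}$ and $r=\operatorname{rank}\Phi_d(M_p)\le pR$.

If $\dim\mathcal U\le r$, the algebraic set $\varphi_d^{-1}(\mathcal U)$ has dimension at most $\kappa$. Otherwise its projection on some $\kappa+1$ coordinates would have nonempty interior, and $\binom{\kappa+1+d}{d}>r$ monomials would be linearly independent on it.

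Almost surely, any $R$ columns of a block span the features of its whole subspace. Deleting $j$ columns of a block thus lowers the rank by at most $\max\{0,R-t+j\}\le jR/t$.

Fix a nonempty set $I$ of columns. Let $\mathcal X_I$ be the set of matrices $X$ with $\operatorname{rank}\Phi_d(X)\le r$ that differ from $M_p$ exactly in the columns $I$. The range of $\Phi_d(X)$ is spanned by the features of the unchanged columns and of at most $|I|R/t$ changed ones. Once these are chosen, each other changed column lies in a set of dimension at most $\kappa$. The semialgebraic set $\mathcal X_I$ therefore satisfies

$$\dim\mathcal X_I\le\kappa|I|+(n-\kappa)|I|R/t<\ell|I|.$$

In both sampling models, for each $X\in\mathcal X_I$ the equation $\mathcal A(X-M_p)=0$ imposes at least $\ell|I|$ independent linear conditions on $\mathcal A$. The operators that satisfy it for some $X\in\mathcal X_I$ form a set of positive codimension, which has probability zero. There are finitely many sets $I$. ∎

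*Proof of Proposition 2.1(ii).* Put $R=\binom{k+d-1}{d}$, so that $\operatorname{rank}\Phi(M_p)\le pR$. Let $\Omega_0$ be the first $ak$ rows. Cover all rows by $t/R$ patterns of size at most $\ell$, each containing $\Omega_0$. In every block, observe $R$ columns on each pattern.

Consider the $pR$ columns that share a pattern. Their monomials in the coordinates $\Omega_0$ are almost surely linearly independent. This is the nonvanishing of a polynomial in the bases of the subspaces and the coefficients of the columns, so one example suffices. Take the subspaces $v_i\otimes\mathbb R^k\subset\mathbb R^a\otimes\mathbb R^k$ with the tensors $v_i^{\otimes d}$ linearly independent, which is possible since $p\le\binom{a+d-1}{d}$, and take generic points on each.

Now let $X$ be feasible with $\operatorname{rank}\Phi(X)\le pR$. The rows of $\Phi(X)$ that involve only $\Omega_0$ are observed and have rank $pR$. They therefore span the row spaces of both $\Phi(X)$ and $\Phi(M_p)$. A vector in this row space is determined by its entries on the $pR$ columns of any one pattern.

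For each coordinate $c$, the row of the monomial $x_1^{d-1}x_c$ is observed on the columns of a pattern containing $c$. This row is thus the same for $X$ and $M_p$. The first row of $M_p$ is observed and almost surely has no zero entry, so $X=M_p$. ∎
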